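# Regret-Based LTL Path Planning in Partially-Known Environments: A Counterexample and a Short Proof for a Corrected Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits regret-minimizing path planning for co-safe linear temporal logic (LTL) tasks when the successors of some regions are learned only on arrival. Zhao, Zhu, Feng and Yin (arXiv:2204.00268) solve a min-max game on a knowledge-based arena, and their main theorem asserts that the resulting strategy has minimum regret. We show that this statement is false as printed. On a five-region map, their algorithm returns an arbitrarily large regret while the minimum is 1. After correcting the weight function, we prove the full conclusion of the theorem for every finite map with nonnegative costs and every co-safe task that can be guaranteed. The proof consists of a regrouping of one maximum and an elementary analysis of value iteration. The running time remains polynomial in the size of the arena. When the task can be enforced from every vertex, we also show that the original weight is correct for plain reachability, and for all co-safe tasks on an enlarged arena.

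*Key words:* LTL planning; regret; partially-known environments; graph games.

## 1 Introduction

Temporal logic is widely used to specify what a mobile robot must accomplish [1]. If the map is known, an optimal plan for a co-safe task is a shortest path in the product of the map with an automaton. If the map is only partially known, the robot may revise its plan as it learns [2,3], but it must still decide whether an unknown region is worth a visit.

Zhao, Zhu, Feng and Yin [4] proposed to make this decision by minimizing *regret*, the largest excess of the cost paid over the best cost in hindsight. They build a game arena that records the robot's knowledge, and they give infinite weight to every move that lies on no shortest path to an accepting vertex. Their main result [4, Theorem 1] states that value iteration with these weights returns a regret-minimizing strategy together with its regret.

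To see the difficulty, consider Figure 1, where the robot must visit both $a$ and $b$. A detour through region 1 wastes one unit if region 2 turns out to lead to region 4. However, it saves $M$ units if region 2 leads to region 3. The detour is therefore the right decision for $M>1$. The algorithm of [4] forbids it, because in the first case the robot does not follow a shortest path.

```
    [0] ---------> [2] - - - - -> [4] a,b
     |            ^  :
     |      .----'   :
     v     /         v
  a [1] --'         [3] b
     ^               |
     '----- M+1 -----'
```

*Figure 1. The robot starts in region 0. Exactly one of the two broken arrows exists. Regions 1, 3 and 4 have self-loops. Every move costs 1, except the move from 3 to 1.*

Thus the theorem cannot be proved as printed. In this paper, we prove its conclusion for a simpler weight function, with the same arena and the same value iteration, for all co-safe tasks that can be guaranteed and all nonnegative costs. We keep the travel costs and subtract a best-response cost when the task is completed. The regret of a strategy is then its worst-case total weight. The proof (Appendices A–C) is self-contained. It needs no cycle removal, no rerouting of strategies along shortest paths and no record of the order of exploration, all of which enter the argument of [4]. We also identify what the original weight computes.

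The ingredients come from the literature on graph games. Filiot, Le Gall and Raskin [5] reduce regret minimization to a min-max game by storing the best alternative in the state, and they treat edge costs by a pseudo-polynomial unfolding. Closest to our argument is the work of Hunter, Pérez and Raskin [6, Section 4]. Against a memoryless adversary, they record the observed choices and subtract the best value consistent with them, for mean-payoff and related objectives. Lemma 1 below is this idea for total cost. Value iteration for shortest-path games is standard [7,8,9], and we prove the form we need. The model and the arena are those of [4]. That work has a journal version [10] and has been carried over to supervisory control [11] and multi-robot allocation [12]. Our corrections concern the arXiv text [4]. We have not examined the proofs in [10,11] and make no claim about them.

The paper proceeds as follows. Section 2 states the planning problem, and Section 3 describes the arena. Section 4 gives the corrected algorithm and analyzes both weight functions. Section 5 works out two counterexamples, and Section 6 concludes. The proofs are in the appendices.

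## 2 Planning in Partially-Known Environments

### 2.1 Partially-Known Weighted Transition Systems

**Definition 1 (PK-WTS [4]).** A partially-known weighted transition system is a tuple $\mathbb T=(X,x_0,\Delta,w,\mathcal{AP},L)$, where

- $X$ is a finite set of states, with initial state $x_0$;
- $\Delta(x)$ is a nonempty family of subsets of $X$, the possible *successor-patterns* of $x$, and $|\Delta(x_0)|=1$;
- $w:X\times X\to[0,\infty)$ is the cost of a move;
- $L:X\to2^{\mathcal{AP}}$ labels the states with atomic propositions.

A state $x$ is *known* if $|\Delta(x)|=1$. An *environment* $T\in\mathbb T$ fixes one pattern $\delta_T(x)\in\Delta(x)$ for each state. The agent observes $\delta_T(x)$ when it reaches $x$. The cost of a path is the sum of the costs of its moves. Nonnegativity of $w$ is implicit in [4], which relies on Dijkstra's algorithm.

The task is a co-safe LTL formula $\phi$. Its good prefixes are accepted by a deterministic finite automaton $(Q,q_0,2^{\mathcal{AP}},f,Q_F)$ [13]. A path $x_0\cdots x_n$ *satisfies* $\phi$ if the word $L(x_0)\cdots L(x_n)$ is accepted.

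### 2.2 Strategy and Regret

A *history* is a sequence $(x_0,o_0)\cdots(x_n,o_n)$ with $o_i\in\Delta(x_i)$ and $x_{i+1}\in o_i$, in which equal states carry equal patterns. A *strategy* $\sigma$ maps each history to a state of $o_n$ or to *stop*. It generates one path $\rho_\sigma^T$ in each environment $T$. It is *winning* if every such path is finite and satisfies $\phi$. Let $\mathfrak S_a$ be the set of winning strategies.

**Definition 2 (Regret [4]).** For $\sigma\in\mathfrak S_a$, let

$$
\operatorname{reg}(\sigma)=\max_{T\in\mathbb T}\big(\operatorname{cost}(\rho^T_\sigma)-h(T)\big),
\qquad
h(T)=\min_{\sigma'\in\mathfrak S_a}\operatorname{cost}(\rho^T_{\sigma'}).
$$

The minimum exists because path costs take only finitely many values below any bound.

### 2.3 Problem Formulation

**Problem 1.** Given $\mathbb T$ and $\phi$, find a winning strategy of minimum regret, or report that no winning strategy exists.

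## 3 Knowledge-Based Game Arena

### 3.1 Construction of the Arena

A *knowledge-set* $K$ is an ordered list of pairs $(x,o)$ with $o\in\Delta(x)$ and with distinct states $x$. We write $o_K(x)$ for the pattern listed with $x$. The initial list $K_0$ contains the known states. The operation $\mathsf{update}(K,(x,o))$ appends $(x,o)$ if $x$ is not yet listed, and otherwise returns $K$. Let $\mathbb T_K$ be the set of environments that have the patterns listed in $K$. This set is never empty.

**Definition 3 (Arena [4]).** The arena $G=(V_a\,\dot\cup\,V_e,v_0,E)$ consists of the vertices reachable from $v_0=(x_0,f(q_0,L(x_0)),K_0)$ along the following edges.

- An agent vertex $(x,q,K)\in V_a$ has an edge to $(x,q,K,y)\in V_e$ for each $y\in o_K(x)$. Its cost $w_G$ is $0$.
- An environment vertex $(x,q,K,y)$ has an edge to $\big(y,f(q,L(y)),\mathsf{update}(K,(y,o))\big)$ for each $o\in\Delta(y)$. Its cost $w_G$ is $w(x,y)$.

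Let $V=V_a\cup V_e$, and let $V_F$ be the set of *accepting* vertices, that is, the agent vertices with $q\in Q_F$.

**Remark 1.** In [4], the automaton reads the label of the state being left, so acceptance is detected one move late. We read labels on arrival, as Problem 1 requires. The counterexamples in Section 5 work under both conventions.

### 3.2 Strategies and Plays in the Arena

A *play* is a finite or infinite path of $G$ from $v_0$. Its knowledge-set can grow only finitely often, and we denote the final one by $K(\pi)$. For a weight function $\lambda$, we write $\lambda(\pi)$ for the total weight of a finite play, and we put $\operatorname{cost}(\pi)=w_G(\pi)$.

Reading off $(x,o_K(x))$ at each agent vertex gives a cost-preserving bijection between the plays ending in $V_a$ and the histories. Such a play ends in $V_F$ exactly when its path satisfies $\phi$. We therefore identify strategies in $\mathbb T$ with agent strategies in $G$. As in [4], the opponent's admissible strategies are the environments: $T$ always selects $o=\delta_T(y)$.

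An *outcome* of $\sigma$ is any play that follows $\sigma$ and either is infinite or ends where $\sigma$ stops. Let $\operatorname{Out}(\sigma)$ be the set of outcomes, and let $\pi^T_\sigma$ be the one produced by $T$.

A winning strategy is *prompt* if it stops at the first accepting vertex. Since $w\ge0$, making a winning strategy prompt raises its cost in no environment.

## 4 Game-Based Synthesis Algorithms

### 4.1 Regret-Minimizing Strategy Synthesis

Suppose that $\mathfrak S_a\neq\emptyset$. Define the *best response* of a knowledge-set by

$$
\beta(K)=\min_{T\in\mathbb T_K}h(T),
$$

and write $\beta(v)$ for the value at the knowledge-set of a vertex $v$. The corrected weight function is

$$
\nu(v,v')=
\begin{cases}
w_G(v,v')-\beta(v') & \text{if } v'\in V_F,\\
w_G(v,v') & \text{otherwise.}
\end{cases}
\tag{1}
$$

Let $\mathrm{Win}$ be the set of vertices from which the agent can force a visit to $V_F$. It is the least set that contains $V_F$, every agent vertex with some successor in the set, and every environment vertex with all successors in the set.

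**Algorithm 1 (Regret-minimizing planning).**

1. Construct $G$ and $\mathrm{Win}$. If $v_0\notin\mathrm{Win}$, report that no winning strategy exists.
2. Compute $\beta$ by Proposition 1 below, and $\nu$ by (1).
3. Return $(\sigma^*,\operatorname{reg}^*)=\texttt{SolveMinMax}(G,\nu)$.

**Procedure** $\texttt{SolveMinMax}(G,\lambda)$.

1. Set $W^0=0$ on $V_F$ and $W^0=\infty$ elsewhere. Set $\sigma^*(v)=\textit{stop}$ for all $v\in V_a$.
2. In round $k=1,2,\dots$, keep $W^k=0$ on $V_F$. For $v\notin V_F$, with $\min\emptyset=\infty$, set
$$
W^k(v)=
\begin{cases}
\min_{(v,v')\in E}\big(\lambda(v,v')+W^{k-1}(v')\big) & \text{if } v\in V_a,\\
\max_{(v,v')\in E}\big(\lambda(v,v')+W^{k-1}(v')\big) & \text{if } v\in V_e.
\end{cases}
$$
If $v\in V_a$ and $W^k(v)<W^{k-1}(v)$, set $\sigma^*(v)$ to a minimizing successor.
3. When $W^k=W^{k-1}$, put $W=W^k$ and return $(\sigma^*,W(v_0))$.

This is the procedure of [4], with a tie-breaking rule added: a choice changes only when the value improves. The rule prevents cycling along moves of cost zero.

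### 4.2 Properties of the Algorithm

First, the regret of a strategy can be read off its outcomes.

**Lemma 1.** *Let $\sigma$ be a strategy.*

1. *Each outcome $\pi$ of $\sigma$ is produced by exactly the environments in $\mathbb T_{K(\pi)}$. Hence $\sigma$ is winning if and only if all its outcomes are finite and end in $V_F$.*
2. *If $\sigma$ is winning, then*
$$
\operatorname{reg}(\sigma)=\max_{\pi\in\operatorname{Out}(\sigma)}\big(\operatorname{cost}(\pi)-\beta(K(\pi))\big).
$$

Next, value iteration minimizes the worst-case weight of an outcome.

**Lemma 2.** *Let $\lambda:E\to\mathbb R\cup\{\infty\}$ be nonnegative on every edge that does not enter $V_F$. Then $\texttt{SolveMinMax}(G,\lambda)$ halts within $|V|$ rounds. Moreover:*

1. *every prompt strategy has an outcome $\pi$ with $\lambda(\pi)\ge W(v_0)$;*
2. *if $W(v_0)<\infty$, then $\sigma^*$ is prompt and all its outcomes satisfy $\lambda(\pi)\le W(v_0)$.*

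Together, the two lemmas give the conclusion of [4, Theorem 1] for the corrected weight.

**Theorem 1.** *Let $\mathbb T$ be a PK-WTS with nonnegative costs, and let $\phi$ be a co-safe task for which a winning strategy exists. Let $(\sigma^*,\operatorname{reg}^*)$ be returned by $\texttt{SolveMinMax}(G,\nu)$. Then $\sigma^*$ is winning, depends only on the current vertex, and satisfies*

$$
\operatorname{reg}^*=\operatorname{reg}(\sigma^*)\le\operatorname{reg}(\sigma)\qquad\text{for all }\sigma\in\mathfrak S_a.
$$

It remains to compute $\beta$. Two knowledge-sets *agree* if they give the same pattern to every state listed in both. Let $d_{\mathrm{Win}}(z)$ be the least cost of a play to $z$ that stays in $\mathrm{Win}$, or $\infty$ if there is none.

**Proposition 1.** *A winning strategy exists if and only if $v_0\in\mathrm{Win}$. In that case,*

$$
\beta(K)=\min\{d_{\mathrm{Win}}(z): z\in V_F,\ \text{the knowledge-set of }z\text{ agrees with }K\}.
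$$

Thus Algorithm 1 solves Problem 1.

**Remark 2.** Once $G$ is built, the algorithm needs the set $\mathrm{Win}$, one run of Dijkstra's algorithm, at most $|V|^2$ comparisons of knowledge-sets, and at most $|V|$ rounds of value iteration. The number of operations is polynomial in the size of $G$, with a bound independent of the costs. The arena itself may be exponential in the number of unknown states. Our proofs of Theorem 1 and Proposition 1 do not use the order of a knowledge-set. Unordered sets therefore suffice, which removes the factorial from the size bound in [4, Remark 1].

### 4.3 The Original Weight Function

Let $d(v)$ be the least cost of a play to $v$. Let $E_{\mathsf{SP}}$ consist of the edges that lie on a cheapest play to some accepting vertex. Let $br(K)$ be the least cost of a path satisfying $\phi$ in some environment of $\mathbb T_K$. The weight $\mu$ of [4] is zero on edges leaving $V_a$. On an edge leaving $V_e$, it is

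$$
\mu(v,v')=
\begin{cases}
\infty & \text{if } (v,v')\notin E_{\mathsf{SP}},\\
0 & \text{if } (v,v')\in E_{\mathsf{SP}},\ v'\notin V_F,\\
d(v')-br(v') & \text{if } (v,v')\in E_{\mathsf{SP}},\ v'\in V_F.
\end{cases}
$$

Our weight departs from $\mu$ in two ways. It discards no edges, and it uses $\beta$ in place of $br$. Section 5 shows that both changes are needed in general.

Call a prompt strategy *geodesic* if each of its outcomes is a cheapest play to its last vertex. The *stamped arena* is the variant of $G$ in which each appended pair $(y,o)$ also stores the automaton state reached at that moment. The preceding results and their proofs apply to it unchanged.

**Theorem 2.** *Suppose that costs are nonnegative and $\mathrm{Win}=V$. Then $\beta=br$, and the following hold.*

1. *$\texttt{SolveMinMax}(G,\mu)$ returns a geodesic strategy of least regret among geodesic strategies, together with its regret. It returns the value $\infty$ if there is no geodesic strategy.*
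2. *The conclusion of Theorem 1 holds with $\mu$ in place of $\nu$ if either (a) $\phi=\lozenge a$ for an atomic proposition $a$, or (b) $G$ is replaced by the stamped arena.*

**Remark 3.** One can also repair $\mu$ while keeping its form, by the reweighting of Johnson [14]. Add $d(v)-d(v')$ to $\nu(v,v')$ when $v'\notin V_F$, and add $d(v)$ when $v'\in V_F$. The new weight satisfies the hypothesis of Lemma 2 and has the same total as $\nu$ on every outcome of a prompt strategy. So Theorem 1 holds for it as well. On $E_{\mathsf{SP}}$ it equals $\mu$ with $\beta$ in place of $br$. Elsewhere, a detour is charged its excess cost rather than $\infty$.

## 5 Case Study: Two Counterexamples

### 5.1 A Detour That Must Not Be Discarded

The system of Figure 1 has $X=\{0,1,2,3,4\}$, $x_0=0$, and

$$
\Delta(0)=\Delta(1)=\{\{1,2\}\},\quad
\Delta(2)=\{\{3\},\{4\}\},\quad
\Delta(3)=\{\{1,3\}\},\quad
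\Delta(4)=\{\{4\}\}.
$$

The nonempty labels are $L(1)=\{a\}$, $L(3)=\{b\}$ and $L(4)=\{a,b\}$. All costs are 1, except $w(3,1)=M+1$ with $M>1$. The task is $\lozenge a\wedge\lozenge b$, and the automaton state is the set of propositions seen so far. The task can be enforced from every vertex, so Theorem 2(1) applies.

For $i=3,4$, let $T_i$ be the environment with $\delta(2)=\{i\}$, and let $K_i$ be the corresponding complete knowledge-set. Table 1 lists the cheapest satisfying paths after each first move. It shows that $h(T_3)=3$, $h(T_4)=2$, and the minimum regret is 1.

| First move | Path in $T_3$ | Cost | Path in $T_4$ | Cost | Regret |
|---|---|---|---|---|---|
| to 1 | 0 1 2 3 | $3$ | 0 1 2 4 | $3$ | $1$ |
| to 2 | 0 2 3 1 | $M+3$ | 0 2 4 | $2$ | $M$ |

*Table 1. The two candidate strategies.*

In $T_4$, every winning strategy ends at $z=(4,\{a,b\},K_4)$, and $d(z)=2$. A geodesic strategy must therefore move to 2 first, so its regret is at least $M$. The strategy in the second row is geodesic, because every play to $(1,\{a,b\},K_3)$ must reach region 3 and then move to region 1. Hence **the algorithm of [4] returns $M$, while the minimum regret is 1.** The returned value does not depend on tie-breaking.

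The step that fails is [4, Proposition 2]. Its proof assumes that two plays with the same last vertex pass through the same branching vertices. But the plays along 0 2 4 and 0 1 2 4 both end at $z$, and they explore region 2 in different automaton states.

Under the labeling convention of [4], each path in Table 1 needs one more move, which a self-loop supplies. All four costs increase by 1, and the regrets are unchanged. A geodesic strategy must still move to 2 first, so the returned value is still at least $M$.

### 5.2 A Best Response That Is Not Available

Let $X=\{0,1,2\}$ and $x_0=0$, with

$$
\Delta(0)=\{\{1,2\}\},\qquad \Delta(1)=\{\{1\},\{2\}\},\qquad \Delta(2)=\{\{2\}\}.
$$

The task is to reach region 2. Let $w(0,2)=3$, and let all other costs be 1.

Region 1 may be a trap, so every winning strategy moves directly to region 2. The prompt one has regret 0 by Definition 2. However, $br(K_0)=2$, so the algorithm of [4] returns $3-2=1$. Under the other labeling convention, both terms increase by 1.

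The discrepancy arises because Definition 2 compares only with winning strategies, whereas $br$ also admits paths that no winning strategy can take. If the latter comparison is preferred, one may redefine $h(T)$ as the least cost of a satisfying path in $T$. Then $\beta=br$, and Theorem 1 holds for this notion of regret with the same proof.

## 6 Conclusions

We have shown that the main theorem of [4] is false as printed, and that its conclusion holds for all feasible co-safe tasks with nonnegative costs once the weight function is corrected. Because the knowledge-set at the end of a play determines which environments produce it, regret minimization is an ordinary shortest-path game with a terminal payoff. A natural next question is when this game can be solved without constructing the whole arena.

## Appendix A. Proof of Lemma 1

(1) Along $\pi$, the opponent has a choice only when an unknown state is entered for the first time. These choices are exactly the pairs appended to $K_0$ to form $K(\pi)$. Hence $\pi^T_\sigma=\pi$ if and only if $T\in\mathbb T_{K(\pi)}$. Since this set is nonempty, every outcome is produced by some environment.

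(2) By (1), the sets $\mathbb T_{K(\pi)}$ with $\pi\in\operatorname{Out}(\sigma)$ partition $\mathbb T$. Therefore

$$
\operatorname{reg}(\sigma)
=\max_{\pi}\ \max_{T\in\mathbb T_{K(\pi)}}\big(\operatorname{cost}(\pi)-h(T)\big)
=\max_{\pi}\big(\operatorname{cost}(\pi)-\beta(K(\pi))\big).\qquad\blacksquare
$$

## Appendix B. Proof of Lemma 2

The update is monotone and $W^1\le W^0$, so $W^k$ is nonincreasing in $k$. Say that $v$ *drops* in round $k$ if $W^k(v)<W^{k-1}(v)$. Accepting vertices never drop.

*Halting.* Suppose that $v$ drops in round $k\ge2$. Choose a successor $v'$ that attains $W^k(v)$ if $v\in V_a$, and one that attains $W^{k-1}(v)$ if $v\in V_e$. In both cases,

$$
\lambda(v,v')+W^{k-1}(v')\le W^k(v)<W^{k-1}(v)\le\lambda(v,v')+W^{k-2}(v').
$$

So $v'$ drops in round $k-1$. Thus $v'\notin V_F$, which gives $\lambda(v,v')\ge0$ and $W^{k-1}(v')\le W^k(v)$.

Repeating this step, we obtain $u_1,\dots,u_k\notin V_F$ such that $u_j$ drops in round $j$ and $W^1(u_1)\le\dots\le W^k(u_k)$. These vertices are distinct, since $u_i=u_j$ with $i<j$ would give $W^j(u_j)<W^{j-1}(u_j)\le W^i(u_i)$. Hence $k\le|V\setminus V_F|$. If $V_F=\emptyset$, nothing ever drops. In either case, the procedure reaches a fixed point $W$ and halts within $|V|$ rounds.

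(1) Let the opponent always choose a successor that maximizes $\lambda(v,v')+W(v')$. Against a prompt strategy this gives an outcome $\pi$, which by Lemma 1(1) is finite and meets $V_F$ exactly at its last vertex. Every edge of $\pi$ satisfies $W(v)\le\lambda(v,v')+W(v')$. Summing gives $W(v_0)\le\lambda(\pi)$.

(2) Let $v\notin V_F$ have $W(v)<\infty$, and let $r(v)\ge1$ be the last round in which $v$ drops. Let $v'=\sigma^*(v)$ if $v\in V_a$, and let $v'$ be any successor if $v\in V_e$. The update in round $r(v)$ gives

$$
W(v)\ \ge\ \lambda(v,v')+W^{r(v)-1}(v')\ \ge\ \lambda(v,v')+W(v').
\tag{2}
$$

In particular, $W(v')<\infty$. If $v'\notin V_F$, then $W(v')\le W(v)$, and equality forces $W^{r(v)-1}(v')=W(v')$, that is, $r(v')<r(v)$.

So the pair $(W,r)$ decreases lexicographically along every outcome of $\sigma^*$ until $V_F$ is reached. No vertex repeats, so the outcome reaches $V_F$, where $\sigma^*$ stops. Summing (2) gives $\lambda(\pi)\le W(v_0)$. $\blacksquare$

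## Appendix C. Proof of Theorem 1

Let $\sigma$ be prompt and let $\pi\in\operatorname{Out}(\sigma)$. Only the last edge of $\pi$ enters $V_F$, so

$$
\nu(\pi)=\operatorname{cost}(\pi)-\beta(K(\pi)).
$$

(If $v_0\in V_F$, then $h\equiv0$ and both sides are zero.) By Lemma 1(2), $\operatorname{reg}(\sigma)=\max_{\pi\in\operatorname{Out}(\sigma)}\nu(\pi)$.

Lemma 2(1) now gives $\operatorname{reg}^*\le\operatorname{reg}(\sigma)$ for every prompt $\sigma$, and hence for every winning $\sigma$. In particular, $\operatorname{reg}^*<\infty$. By Lemma 2(2), $\sigma^*$ is prompt and $\operatorname{reg}(\sigma^*)\le\operatorname{reg}^*$. It depends only on the current vertex by construction. $\blacksquare$

## Appendix D. Proof of Proposition 1

From a vertex of $\mathrm{Win}$, the agent forces a visit to $V_F$ by always moving to a vertex that was added to $\mathrm{Win}$ earlier. From a vertex outside $\mathrm{Win}$, the opponent can keep the play outside. By Lemma 1(1), a winning strategy therefore exists exactly when $v_0\in\mathrm{Win}$, and its outcomes stay in $\mathrm{Win}$.

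Conversely, let $\pi$ be a finite play inside $\mathrm{Win}$ that ends in $V_F$. The agent can follow $\pi$ and stop at its end. If the opponent deviates from $\pi$, the new vertex is still in $\mathrm{Win}$, and the agent can force $V_F$ from there. So $\pi$ is an outcome of a winning strategy.

The outcomes of winning strategies are thus exactly the finite plays inside $\mathrm{Win}$ that end in $V_F$. By Lemma 1(1), $\beta(K)$ is the least cost of such a play $\pi$ with $\mathbb T_{K(\pi)}\cap\mathbb T_K\neq\emptyset$. This intersection is nonempty exactly when $K(\pi)$ agrees with $K$. $\blacksquare$

## Appendix E. Proof of Theorem 2

Since $\mathrm{Win}=V$, Appendix D shows that every finite play ending in $V_F$ is an outcome of a winning strategy. Hence $h(T)$ is the least cost of a satisfying path in $T$, and $\beta=br$.

(1) Let $\pi$ end at its first accepting vertex $z$. If $\pi$ is a cheapest play to $z$, then all its edges lie in $E_{\mathsf{SP}}$, and $\mu(\pi)=\operatorname{cost}(\pi)-\beta(z)$.

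Conversely, suppose that $\mu(\pi)<\infty$. Each edge of $\pi$ leaving $V_e$ lies on a cheapest play, so it satisfies $d(v')=d(v)+w_G(v,v')$. The other edges satisfy this equation too, since an environment vertex has only one predecessor. Summing gives $\operatorname{cost}(\pi)=d(z)$.

By Lemma 1(2), $\max_{\pi\in\operatorname{Out}(\sigma)}\mu(\pi)$ therefore equals $\operatorname{reg}(\sigma)$ for geodesic $\sigma$, and it equals $\infty$ for every other prompt $\sigma$. The claim follows from Lemma 2.

(2) By (1), it suffices to find a geodesic strategy of minimum regret. Among the prompt strategies of minimum regret, which exist by Theorem 1, choose $\sigma$ with the least total cost $\sum_T\operatorname{cost}(\pi^T_\sigma)$. The least value is attained because these sums take finitely many values below any bound. Suppose that some outcome $\pi$ of $\sigma$ costs more than a play $\pi'$ with the same last vertex.

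Knowledge-sets are ordered, so $\pi$ and $\pi'$ explore the same states in the same order, with the same observations. Cut both plays just after each exploration. Some piece $\alpha'$ of $\pi'$ is cheaper than the corresponding piece $\alpha$ of $\pi$. The two pieces start at the same state of $X$ with the same knowledge, and they end at the same state of $X$. Neither enters an unexplored state before its last move.

Define $\sigma'$ to act as $\sigma$, except when the history has followed $\pi$ up to the start of $\alpha$. In that event, $\sigma'$ makes the moves of $\alpha'$, and then continues as $\sigma$ would after the moves of $\alpha$, given the same observations.

The strategy $\sigma'$ is winning. In case (a), its paths end in the same states as those of $\sigma$, and these states carry the label $a$. In case (b), the stamps and the common last vertex force $\alpha$ and $\alpha'$ to begin in the same automaton state and to end in the same automaton state.

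Finally, $\sigma'$ costs no more than $\sigma$ in any environment, and it costs strictly less in those that produce $\pi$. Making $\sigma'$ prompt yields a strategy of minimum regret with a smaller total cost, which contradicts the choice of $\sigma$. $\blacksquare$
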